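# Limits of Learning Exponential-Family Mixtures with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sood and Shah estimate the interaction matrix shared by two pairwise exponential-family components when the hidden label sequence lies in a known class of sublinear entropy. We ask how far this assumption can be relaxed, and show that the answer depends on the alphabet of the observations. Let the labels be arbitrary, the components separated, and the dimension fixed. On two points, or three equally spaced points, no estimator is consistent. On every other three-point alphabet, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-10})$ samples. This exponent is exact whenever the matrix is identifiable, and we prove identifiability when the interactions or the fields are weak. On four or more points, $\Theta(\varepsilon^{-2})$ samples are necessary and sufficient, so the assumption can be removed. Without separation, the last rate becomes $\Theta(\varepsilon^{-4})$, and both slow rates already occur for label classes of sublinear entropy.

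## I. Introduction

A hidden type that shifts two variables makes them look as if they interact. Telling this apparent dependence from a real interaction is the basic difficulty in causal inference under unobserved confounding [2], [3]. It also arises in calibrating quantum annealers with fluctuating local fields [4].

Sood and Shah [1] study the question for two exponential-family components that share an interaction matrix $\Theta$ and differ in their linear parameters. Their Assumption 4 places the $n$ labels in a known class $\mathbb S$ with $\log|\mathbb S|=O(n^\zeta)$, where $\zeta<1$. In fixed dimension they estimate $\Theta$ with error $O(n^{(\zeta-1)/2}+\sqrt{\log n/n})$. They note that this excludes i.i.d. labels and does not settle identification from the marginal law, and they list overlapping components as future work. We study what can be achieved in these cases.

**Contributions.** The governing quantity is the set $\mathcal Y$ in which each coordinate takes values. With arbitrary labels and separated components, consistent estimation is impossible on $\{0,1,2\}$. The error is at least of order $n^{-1/10}$ on $\{0,1,3\}$, and it is of order $n^{-1/2}$ on $\{0,1,2,3\}$. Theorems 1 and 2 place every alphabet allowed in [1] into one of these three types.

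Our main result is the exponent $1/10$. In the hard instance, the components remain separated and both have weight bounded away from zero. The hidden type affects one coordinate strongly and another by an amount $\epsilon$. We reverse the weak effect and compensate with an interaction of order $\epsilon$, changing the law by only $O(\epsilon^5)$. We also prove that no higher-order cancellation is possible.

The lower bounds hold for all positive parameter bounds. One upper bound is conditional. On unequally spaced three-point alphabets, we prove that the rate is $n^{-1/10}$ whenever $\Theta$ is identifiable. We prove identifiability only when the interaction bound or the field bound is small.

**Related Work.** The closest results are [1] and its predecessor [2], whose guarantees depend on the entropy of the class of sample-specific parameters. Identifiability results for discrete latent models use conditional independence between observed variables [6], [7]. Our interaction graph is unknown and may be complete. For binary variables, it is classical that a hidden spin can imitate a coupling [5], and the effect is observed in [4]. We include that case for completeness.

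For one variable, four support points identify a two-component mixture, as in Teicher's theorem for binomials [8]. Our treatment of large alphabets starts from this idea. Slow rates in finite mixtures usually come from merging components [9], [10]. Our $n^{-1/4}$ rate is of that kind, and parallels the estimation of a common Gaussian variance [11]. The $n^{-1/10}$ rate requires no merging.

Passing from a modulus of continuity to a minimax rate is standard [12]; see [13] for a recent treatment near nonidentifiability. Our work lies in computing the modulus. The estimator is Yatracos's [14], and the reduction to small label classes uses Wyner's soft covering [15].

**Organization.** Section II fixes the model and the risk. Section III gives the estimator and the results, and Section IV concludes. The proofs follow the references.

**Notation.** Write $\phi=\log\cosh$, and let $\mathrm{TV}$ denote total variation distance. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend on $\mathcal Y$ and the bounds $\alpha,\beta$ below. In lower bounds they may also depend on the separation $\Delta$, and in local expansions on the base point. A prime marks a quantity belonging to a second model, except on $\phi$, where it denotes a derivative.

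## II. Setup

### A. Model

As in [1], the alphabet $\mathcal Y\subset\mathbb R$ is either finite with at least two points, or bounded with positive Lebesgue measure. Let $\mathcal U$ be the uniform law on it. For $t\ge2$, consider the densities

$$f_{\Theta,\gamma}(\mathbf y)\propto\exp\{\mathbf y^\top\gamma+\mathbf y^\top\Theta\mathbf y\},\qquad \mathbf y\in\mathcal Y^t,$$

with respect to $\mathcal U^{\otimes t}$. Given labels $z\in\{+,-\}^n$, we observe independent samples $Y^{(k)}\sim f_{\Theta,\gamma_{z_k}}$.

For $\xi=(\Theta,\gamma_+,\gamma_-,\pi)$, let $P_\xi$ have density $p_\xi=\pi f_{\Theta,\gamma_+}+(1-\pi)f_{\Theta,\gamma_-}$. Put $\bar\gamma=(\gamma_++\gamma_-)/2$ and $v=(\gamma_+-\gamma_-)/2$. When $0<\pi<1$,

$$\log p_\xi(\mathbf y)=\text{const}+\mathbf y^\top\bar\gamma+\mathbf y^\top\Theta\mathbf y+\phi(b+v^\top\mathbf y).\tag{1}$$

With the other parameters fixed, $b$ ranges over $\mathbb R$ as $\pi$ ranges over $(0,1)$.

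### B. Representative Example

Let $Y_1$ be a treatment level, $Y_2$ a graded outcome, and the label a binary confounder. Then $\Theta_{12}$ measures the association between treatment and outcome within each type of unit. All our lower bounds compare a model with $\Theta=0$ to one with $\Theta_{12}\ne0$. They therefore also apply to testing whether the treatment has any effect.

### C. Key Assumptions

We keep the parameter constraints of [1]. Fix $\alpha,\beta>0$ and $0\le\Delta<2\alpha$.

**Assumption 1.** The matrix $\Theta$ is symmetric with zero diagonal, $\|\Theta\|_{\max}\le\alpha$, and each row has $\ell_1$ norm at most $\beta$. Moreover, $\|\gamma_\pm\|_\infty\le\alpha$ and $\|\gamma_+-\gamma_-\|_2\ge\Delta$.

Let $\Xi_\Delta$ be the compact set of $\xi$ satisfying Assumption 1, with $\pi\in[0,1]$. The choice $\Delta=0$ permits overlapping components. The nondegeneracy assumption of [1] holds automatically, because the densities are positive on a product set.

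We distinguish three types of alphabet.

- **Type I:** two points, or three equally spaced points.
- **Type II:** three points that are not equally spaced.
- **Type III:** at least four points, including all alphabets of positive measure.

### D. Goal

For a label class $\mathbb S\subseteq\{+,-\}^n$, define

$$R_n(\mathbb S,\Delta)=\inf_{\widehat\Theta}\ \sup_{\Theta,\gamma_+,\gamma_-}\ \sup_{z\in\mathbb S}\ \mathbb E\|\widehat\Theta-\Theta\|_{\mathrm F},$$

where the parameters satisfy Assumption 1. Write $R_n(\Delta)$ when every label sequence is allowed. We target $\Theta$ alone: the two component densities have a bounded ratio, so unrestricted individual labels cannot be recovered.

## III. Main Results

### A. Estimation Algorithm

Choose a $1/n$-net $\mathcal N\subseteq\Xi_\Delta$ in total variation. There are $O(t^2)$ bounded parameters, and $P_\xi$ is Lipschitz in their $\ell_1$ norm, so we may take $\log|\mathcal N|\lesssim t^2\log(nt)$. Let $\mathcal A$ consist of the sets $\{p_\xi>p_{\xi'}\}$ with $\xi,\xi'\in\mathcal N$. With $\widehat P$ the empirical law, output the interaction matrix of

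$$\widehat\xi\in\arg\min_{\xi\in\mathcal N}\ \max_{S\in\mathcal A}|P_\xi(S)-\widehat P(S)|.\tag{2}$$

This estimator does not search over label sequences. The number of candidates is polynomial in $n$ for fixed $t$, but not polynomial in $t$.

### B. Guarantees

**Identification.** We first describe how well the marginal law determines $\Theta$.

**Theorem 1 (Marginal identification).** *For $\xi,\xi'\in\Xi_\Delta$, write $\delta=\mathrm{TV}(P_\xi,P_{\xi'})$.*

*(a) In type I, there are $\xi,\xi'$ with $\delta=0$ and $\Theta\ne\Theta'$.*

*(b) In type II, for every small $\epsilon>0$ there are $\xi,\xi'$, with weights bounded away from $0$ and $1$, such that*

$$|\Theta_{12}-\Theta'_{12}|\ge c\epsilon,\qquad \sup|\log(p_\xi/p_{\xi'})|\le C\epsilon^5.$$

*(c) In type II, there is $\beta_0=\beta_0(\mathcal Y,\alpha)>0$ such that, for all $\xi,\xi'$ and all $i,j$,*

$$|\Theta_{ij}-\Theta'_{ij}|\le2\beta_0\quad\Longrightarrow\quad|\Theta_{ij}-\Theta'_{ij}|\le C\delta^{1/5}.$$

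*(d) In type III, $\|\Theta-\Theta'\|_{\max}\le C\delta^{1/2}$ for all $\xi,\xi'$. If $\Delta>0$, then also $\|\Theta-\Theta'\|_{\max}\le Ct^2\Delta^{-4}\delta$.*

The hypothesis in (c) always holds when $\min(\alpha,\beta)\le\beta_0$. This covers any $\alpha$ with $\beta$ small. A value of $\beta_0$ that works for $\alpha=1$ works for all smaller $\alpha$, so it also covers any $\beta$ with $\alpha$ small.

**Finite-Sample Guarantees.** These exponents determine the minimax risk.

**Theorem 2 (Minimax rates with arbitrary labels).** *For fixed $t\ge2$, the order of $R_n(\Delta)$ as $n\to\infty$ is as follows.*

| Alphabet | $\Delta>0$ | $\Delta=0$ |
|---|---|---|
| Type I | $1$ | $1$ |
| Type II | $n^{-1/10}$ | $n^{-1/10}$ |
| Type III | $n^{-1/2}$ | $n^{-1/4}$ |

*All lower bounds are unconditional. The type II upper bound holds whenever $P_\xi$ determines $\Theta$ on $\Xi_\Delta$, and in particular when $\min(\alpha,\beta)\le\beta_0$. If $P_\xi$ does not determine $\Theta$, the risk has order $1$.*

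*The estimator (2) attains the upper bounds. In every dimension it satisfies*

$$\mathbb E\,\mathrm{TV}(P_{\widehat\xi},P_{\xi^\star})\lesssim\sqrt{t^2\log(nt)/n},\tag{3}$$

*where $\xi^\star$ consists of the true parameters and the fraction of positive labels.*

Combining (3) with Theorem 1 gives sample sizes polynomial in $t$, both in type III and in type II with $\min(\alpha,\beta)\le\beta_0$.

**Example 1 (Reversing the confounder).** Put $u=\log2$. For $x,y\in\{-1,0,1\}$,

$$\cosh(ux+uy)=(17/8)^{xy}\cosh(ux-uy).$$

Thus the fair mixture with $\Theta=0$ and $\gamma_\pm=\pm(u,u)$ equals the fair mixture with $2\Theta_{12}=\log(17/8)$ and $\gamma_\pm=\pm(u,-u)$. The identity uses the symmetry of the alphabet. Theorem 1(b) shows that a version of it survives through fourth order on any three points.

*Implications of Theorem 2.* In type III, the separation assumption of [1] already gives the parametric rate for $\Theta$, with no restriction on the labels. The interaction bound in [1] is uniform in the separation, so it should also be compared with the column $\Delta=0$. That column improves on it for $\zeta>1/2$ in type III, and for $\zeta>4/5$ in identifiable type II models.

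The lower bounds also hold for label classes much smaller than $\{+,-\}^n$.

**Corollary 1 (Small label classes).** *For $\Delta>0$, each lower bound in Theorem 2 holds for $R_n(\mathbb S_n,\Delta)$, for some classes with $\log|\mathbb S_n|\le C\Delta^2n$ for large $n$. Here $C$ does not depend on $\Delta$.*

*For $\Delta=0$, the type II lower bound holds with $\log|\mathbb S_n|=O(n^{9/10})$, and the type III lower bound holds with $\log|\mathbb S_n|=O(n^{3/4})$.*

Thus, for guarantees uniform in the separation, Assumption 4 of [1] does not improve the worst-case rate in the table once $\zeta\ge9/10$ in type II, or $\zeta\ge3/4$ in type III.

## IV. Conclusions

The need for label structure in learning shared interactions depends on the size and spacing of the alphabet. Four values per coordinate make it unnecessary. With three values, removing it costs at least $\varepsilon^{-10}$ samples, and equal spacing makes learning impossible.

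We have not determined whether exact nonidentifiability can occur in type II when both $\alpha$ and $\beta$ are large. Theorem 2 shows that this is the only alternative to the rate $n^{-1/10}$. Attaining the rates in time polynomial in $t$ also remains open.

# Appendix

## V. Proof of Theorem 1

We begin with two reductions.

*Building hard pairs.* Let $\mu$ be the mean of $\mathcal U$, and put $\mathcal X=\mathcal Y-\mu$, $x=y_1-\mu$ and $y=y_2-\mu$. For $w=(b,v_1,v_2)$, write $\phi_w(x,y)=\phi(b+v_1x+v_2y)$. Suppose that, on $\mathcal X^2$,

$$\phi_w-\phi_{w'}=a_0+a_1x+a_2y+\theta xy+r(x,y),\qquad |r|\le\eta.\tag{4}$$

Define $\xi$ by $\Theta=0$ and $\gamma_{\pm,i}=\pm v_i$ for $i=1,2$. Define $\xi'$ by $\Theta'_{12}=\Theta'_{21}=\theta/2$ and $\gamma'_{\pm,i}=a_i-\theta\mu\pm v'_i$. Set all other entries to zero, and choose the weights so that the last terms in (1) are $\phi_w$ and $\phi_{w'}$.

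Then $\log(p_\xi/p_{\xi'})-r$ is constant. This constant has modulus at most $\eta$, since both densities integrate to one. Hence

$$|\Theta_{12}-\Theta'_{12}|=|\theta|/2,\qquad\sup|\log(p_\xi/p_{\xi'})|\le2\eta.\tag{5}$$

Both parameters lie in $\Xi_\Delta$ if $v_1,v_1'$ are close to a fixed $u\in(\Delta/2,\alpha)$ and $v_2,v'_2,a_1,a_2,\theta$ are small. When $\Delta=0$, we may also take $u=0$.

*Conditioning.* For (c) and (d), continuity lets us assume $\pi,\pi'\in(0,1)$. Fix a set $I$ of at most four coordinates. Averaged under $P_\xi$, the distance between the two conditional laws of $Y_I$ given $Y_{I^c}$ is at most $2\delta$. Fix a value of $Y_{I^c}$ at which it is at most $2\delta$.

The conditional laws again have the form (1), with interaction matrices $\Theta_{II},\Theta'_{II}$ and vectors $v_I,v'_I$. Their components have bounded parameters, so their densities are bounded above and below independently of $t$. The resulting $b,b'$ can be arbitrary real numbers.

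### A. Proof of (a)

Here $\{-d,d\}\subseteq\mathcal X\subseteq\{-d,0,d\}$ for some $d>0$. The function $\phi_{(0,u,\epsilon)}-\phi_{(0,u,-\epsilon)}$ is odd in each of $x$ and $y$. On $\mathcal X^2$ it therefore equals $\theta xy$, where

$$\theta=d^{-2}\{\phi(du+d\epsilon)-\phi(du-d\epsilon)\}>0.$$

Apply (5) with $u\in(\Delta/2,\alpha)$, a small fixed $\epsilon\in(0,u)$, and $\eta=0$. ∎

### B. Proof of (b)

The three points of $\mathcal X$ sum to zero, so they are the roots of an equation

$$x^3=\sigma x+q.$$

Their product $q$ is nonzero exactly in type II. For a function $g$ on $\mathcal X$, let $[g]$ be its second divided difference, that is, the coefficient of $x^2$ in its quadratic interpolant.

On $\mathcal X^2$, write

$$\phi_w=\sum_{0\le i,j\le2}C_{ij}(w)x^iy^j.$$

The terms that cannot be absorbed by $\bar\gamma$, $\Theta$ or normalization have indices in $\mathcal I=\{20,02,21,12,22\}$. Define

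$$\theta=C_{11}(w)-C_{11}(w'),\qquad \mathrm{dist}=\max_{ij\in\mathcal I}|C_{ij}(w)-C_{ij}(w')|.$$

Then (4) holds with $\eta\lesssim\mathrm{dist}$. We record three sets of facts about these coefficients.

First, let $A(y)=\sum_jC_{2j}y^j$ and $B(x)=\sum_iC_{i2}x^i$ be the second divided differences of $\phi_w$ in $x$ and in $y$. Put $h=\phi''(b)$. For bounded $s$ we have $\phi''(b+s)\asymp h$. The mean value theorem therefore gives, uniformly in $b\in\mathbb R$ and $|v_i|\le\alpha$,

$$A\asymp hv_1^2\ \text{ and }\ B\asymp hv_2^2\ \text{ on }\mathcal X,\qquad |C_{11}|\lesssim h|v_1v_2|.\tag{6}$$

The last bound uses that $C_{11}$ is unchanged by subtracting functions of $x$ alone or $y$ alone.

Second, the coefficient of $y^j$ in the interpolant of $y^k$ vanishes for $k<j$ and for $k=j+1$. The same holds in $x$. Hence $G_{ij}=C_{ij}/(v_1^iv_2^j)$ extends analytically to $\mathbb R^3$, with

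$$G_{ij}(b,0,0)=\frac{\phi^{(i+j)}(b)}{i!\,j!},\qquad G_{ij}(b,v_1,v_2)-G_{ij}(b,v_1,-v_2)=O(v_2^3).\tag{7}$$

Third, put $J(b,u)=[\phi(b+ux)]$. On $\mathcal X$ we have $y^4=\sigma y^2+qy$ and $y^5=qy^2+\sigma^2y+\sigma q$. Taylor expansion in $v_2$ gives

$$\begin{aligned}
C_{20}&=J+\tfrac q6J_{bbb}\,v_2^3+O(v_2^4),\qquad C_{21}=J_b\,v_2+O(v_2^3),\\
B(x)&=\tfrac12\phi''v_2^2+\tfrac\sigma{24}\phi^{(4)}v_2^4+\tfrac q{120}\phi^{(5)}v_2^5+O(v_2^6).
\end{aligned}\tag{8}$$

Here $J$ is evaluated at $(b,v_1)$, and the derivatives of $\phi$ at $b+v_1x$.

Call $(b,u)$, with $u>0$, *critical* if $T(x)=\tanh(b+ux)$ is affine on $\mathcal X$. In that case write $T=\tau_0+\tau x$ on $\mathcal X$, where $\tau>0$, and set $e_1=\sum_{x\in\mathcal X}T(x)=3\tau_0$.

**Lemma 1.** *For each $u>0$ there is a critical pair $(b,u)$. At every critical pair,*

$$J_b=0,\qquad J_u=\tau,\qquad J_{bb}=-\tau^2,\qquad J_{bbb}=2\tau^2e_1.$$

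*If $q\ne0$, then $e_1\ne0$. Along critical pairs tending to $(0,0)$, we have $\tau\sim u$ and $e_1\sim-\frac35qu^3$.*

*Proof.* By (6), $J(\cdot,u)$ is positive and tends to zero at $\pm\infty$. At its maximum $J_b=[T]=0$, so the pair is critical. The identities follow from $\phi''=1-T^2$, $\phi'''=2T^3-2T$, and

$$[xT]=\tau,\qquad[T^2]=\tau^2,\qquad[T^3]=\tau^2e_1.$$

Let $T_1,T_2,T_3$ be the values of $T$, and let $e_3$ be their product. The function $\operatorname{artanh}$ is affine on these values. Take its second divided difference using $\operatorname{artanh}z=\frac12\int_{-1}^1z(1-sz)^{-1}ds$:

$$0=\frac12\int_{-1}^1\frac{s\,ds}{\prod_i(1-sT_i)}=\int_0^1\frac{e_1s^2+e_3s^4}{\prod_i(1-s^2T_i^2)}\,ds.$$

Thus $e_1=-\lambda e_3$, where $\lambda>0$ and $\lambda\to3/5$ as all $T_i\to0$. Explicitly,

$$3\tau_0=-\lambda(\tau_0^3-\sigma\tau_0\tau^2+q\tau^3).$$

If $q\ne0$, this excludes $\tau_0=0$. As $(b,u)\to(0,0)$, it gives $e_1\sim-\frac35q\tau^3$. Finally, $\tau\sim u$ because $\tau$ is a difference quotient of $T$. ∎

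To prove (b), fix a critical pair $(b_*,u)$ with $u\in(\Delta/2,\alpha)$. Take $w=(b,u,\epsilon)$ and $w'=(b,u',-\epsilon)$, and solve

$$C_{20}(w)-C_{20}(w')=0,\qquad\epsilon^{-1}\{C_{21}(w)-C_{21}(w')\}=0$$

for $(b,u')$. At $\epsilon=0$, these analytic equations read

$$J(b,u)-J(b,u')=0,\qquad J_b(b,u)+J_b(b,u')=0.$$

They hold at $(b,u')=(b_*,u)$. By Lemma 1, their Jacobian there is

$$\begin{pmatrix}0&-\tau\\-2\tau^2&J_{bu}\end{pmatrix},$$

which is invertible. The implicit function theorem gives a solution for all small $\epsilon$.

The first equation, (8), and $J_u=\tau>0$ imply $u'-u=O(\epsilon^3)$. By (7),

$$C_{i2}(w)-C_{i2}(w')=O(\epsilon^5),\qquad i=0,1,2.$$

Hence $\mathrm{dist}=O(\epsilon^5)$. On the other hand, $C_{11}(w)\sim\tau\epsilon$ and $C_{11}(w')\sim-\tau\epsilon$, so $\theta\sim2\tau\epsilon$. The coefficients $a_1,a_2$ tend to zero. Since $b\to b_*$, the weights stay away from $0$ and $1$. Now (5) proves (b). ∎

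### C. Proof of (c)

Throughout, $q\ne0$ and $|v_i|,|v_i'|\le\alpha$. We prove that there is $\theta_0=\theta_0(\mathcal Y,\alpha)>0$ such that

$$|\theta|\le\theta_0\quad\Longrightarrow\quad|\theta|^5\lesssim\mathrm{dist}.\tag{9}$$

This suffices. Conditioning with $I=\{i,j\}$ gives log densities that differ by $O(\delta)$ at all nine points. Therefore $\mathrm{dist}\lesssim\delta$ and $|2(\Theta_{ij}-\Theta'_{ij})+\theta|\lesssim\delta$. With $\beta_0=\theta_0/8$, (9) gives (c) for small $\delta$. Enlarging $C$ covers the remaining values of $\delta$.

We need three lemmas. The first uses only that a mixture of two product laws has rank at most two.

**Lemma 2.** *There is $\kappa>0$ such that $|\theta|\le\kappa|v_1v_2|$ implies $|\theta|^3\lesssim\mathrm{dist}$.*

*Proof.* Write

$$F(x,y)=\frac{\cosh(b+v_1x+v_2y)}{\cosh b}=\sum_\pm\pi_\pm e^{\pm(v_1x+v_2y)},\qquad\pi_++\pi_-=1.$$

Let $D(s)$ be the determinant of $(F(x,y)e^{sxy})_{x,y\in\mathcal X}$. By (4), the bounded matrix $Fe^{-\theta xy}$ is within $O(\mathrm{dist})$ of a matrix of rank at most two. Thus $|D(-\theta)|\lesssim\mathrm{dist}$.

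Put $M_s=(e^{sxy})$ and

$$H(s,a,c)=\sum_{x,y}\operatorname{cof}(M_s)_{xy}\,e^{sxy+ax+cy}.$$

Expand the determinant of the sum of two matrices. Since the points of $\mathcal X$ sum to zero,

$$D(s)=(\pi_+^3+\pi_-^3)\det M_s+\pi_+^2\pi_-H(s,-2v_1,-2v_2)+\pi_+\pi_-^2H(s,2v_1,2v_2).$$

Let $V$ be the Vandermonde determinant of $\mathcal X$. Cauchy–Binet gives $\det M_s=\frac12V^2s^3+O(s^4)$.

The cofactors vanish at $s=0$. Expanding them to first order shows that the coefficient of $s$ in $H$ is $V^2[e^{ax}][e^{cx}]\asymp a^2c^2$. If $a=0$ or $c=0$, Laplace expansion makes $H$ a multiple of $\det M_s$. The coefficient of $s^2$ therefore vanishes on both axes and is $O(|ac|)$. For bounded $a,c$ and small $s\ne0$, it follows that

$$H(s,a,c)/s\ge C^{-1}a^2c^2-C(|acs|+s^2).$$

If $0<|s|\le\kappa|v_1v_2|$ with $\kappa$ small, both $H$ terms in $D(s)/s$ are nonnegative. Since $\pi_+^3+\pi_-^3\ge1/4$, we get $D(s)/s\gtrsim s^2$. Take $s=-\theta$. ∎

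The next lemma isolates the term that cannot be cancelled.

**Lemma 3.** *Let $(b_*,u)$ be critical. Suppose $w,w'\to(b_*,u,0)$, with $\epsilon=v_2\ne0$ and $v_2'/v_2\to-1$. Put $L(x)=\log(B(x)/B'(x))$. If $L=O(\epsilon^3)$ on $\mathcal X$, then*

$$[L]+2(C_{20}-C'_{20})=\tfrac8{15}\,q\tau^2e_1\epsilon^3+o(\epsilon^3).$$

*Proof.* Put $\dot b=b-b'$, $\dot u=v_1-v_1'$, $\dot\ell=\log(v_2^2/v_2'^2)$, and $\nu=|\dot b|+|\dot u|+|\dot\ell|$. We have $(\log\phi'')'=-2T$ and $\phi^{(5)}/\phi''=16T-24T^3$.

Take logarithms in the expansion (8) of $B$, and subtract the corresponding expansion of $B'$. The terms of relative order $v_2^2$ contribute $O(\epsilon^2\nu)$, and $v_2^3-v_2'^3\sim2\epsilon^3$. Hence

$$L(x)=\dot\ell-2T(\dot b+x\dot u)+\tfrac q{30}(16T-24T^3)\epsilon^3+o(\nu+|\epsilon|^3).$$

The functions $1,T,xT$ are linearly independent on $\mathcal X$. Thus $L=O(\epsilon^3)$ forces $\nu=O(\epsilon^3)$. Taking the divided difference gives

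$$[L]=-2\tau\dot u-\tfrac45q\tau^2e_1\epsilon^3+o(\epsilon^3).$$

By (8) and Lemma 1,

$$C_{20}-C'_{20}=\tau\dot u+\tfrac23q\tau^2e_1\epsilon^3+o(\epsilon^3).$$

Eliminating $\dot u$ proves the claim. ∎

It remains to treat the case where both $v_1$ and $v_2$ are small. Write $w'=(b',\rho_1v_1,-\rho_2v_2)$ and $\omega=(b,b',\rho_1,\rho_2)$. Define the analytic functions

$$E_{ij}(\omega,v)=\frac{C_{ij}(w)-C_{ij}(w')}{v_1^iv_2^j}=G_{ij}(w)-\rho_1^i(-\rho_2)^jG_{ij}(w').$$

**Lemma 4.** *For $\omega$ near $(0,0,1,1)$ and $v$ near $0$,*

$$\max_{ij\in\mathcal I}|E_{ij}(\omega,v)|\gtrsim|v_1v_2|^3.$$

*There is also an analytic map $\omega(v)$, with $\omega(0)=(0,0,1,1)$, along which $E_{22}=O(|v_1v_2|^3)$ and the other four $E_{ij}$ with $ij\in\mathcal I$ vanish.*

*Proof.* At $v=0$, (7) shows that $E_{20},E_{02},E_{21},E_{12}$ have linear parts

$$1-\rho_1,\qquad1-\rho_2,\qquad-b-b',\qquad b'-b.$$

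These are independent, so the four functions have a locally unique common zero $\omega(v)$, analytic in $v$. Their maximum modulus is at least $c\|\omega-\omega(v)\|$. Setting $W(v)=E_{22}(\omega(v),v)$, we obtain

$$|W(v)|\lesssim\max_{ij\in\mathcal I}|E_{ij}(\omega,v)|\tag{10}$$

for all nearby $\omega$.

Since $\partial_bG_{21}(0,0,0)=-1$, we can solve $G_{21}(b,v_1,v_2)=0$ for a small $b$. At $\omega=(b,b,1,1)$, (7) makes all five $E_{ij}$ of order $O(v_2^3)$. Thus $W=O(v_2^3)$ by (10).

Similarly, solve $G_{12}=0$ for $b$ and take $\omega=(b,-b,1,1)$. Since $\phi$ is even, $\phi_{w'}=\phi_{(b,-v_1,v_2)}$. The same argument with the coordinates exchanged gives $W=O(v_1^3)$. Hence $W=v_1^3v_2^3\widetilde W$ with $\widetilde W$ analytic.

To compute $\widetilde W(0)$, fix a small $u>0$ and follow $\omega(u,\epsilon)$ as $\epsilon\to0$. By uniqueness, $\omega(u,0)=(b_*,b_*,1,1)$, where $G_{21}(b_*,u,0)=0$. By (8), the pair $(b_*,u)$ is critical. Along this path,

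$$C_{20}=C_{20}',\qquad B(x)-B'(x)=u^5\epsilon^5\widetilde W(u,\epsilon)x^2,\qquad B'(x)\sim\tfrac12\epsilon^2(1-T^2).$$

Lemma 3 applies and gives

$$2u^5\,\widetilde W(u,0)\left[\frac{x^2}{1-T^2}\right]=\frac8{15}q\tau^2e_1.$$

As $u\to0$, we have $b_*\to0$, and the divided difference on the left tends to $1$. Lemma 1 yields

$$\widetilde W(0)=-\tfrac4{25}q^2\ne0.$$

Together with (10), this proves the lemma. ∎

*Proof of (9).* Suppose it fails. Then there is a sequence of pairs with $0\ne\theta\to0$ and $\mathrm{dist}=o(|\theta|^5)$. We pass to subsequences freely.

*Step 1: the parameters stay bounded.* Lemma 2, applied to each model, gives $|\theta|>\kappa|v_1v_2|$ and $|\theta|>\kappa|v_1'v_2'|$ eventually. Exchange the models if needed so that $h|v_1v_2|\ge h'|v_1'v_2'|$. By (6), $|\theta|\lesssim h|v_1v_2|$. Hence $v_1v_2\ne0$, $h\gtrsim1$, and $|\theta|\asymp|v_1v_2|$.

It follows that $A'/A\to1$ and $B'/B\to1$ on $\mathcal X$. By (6) again, $h'|v_1'v_2'|\asymp|\theta|$. Thus $h'\gtrsim1$ and $|v_i'|\asymp|v_i|$. In particular, $b$ and $b'$ are bounded.

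Exchange the coordinates if needed so that $v_2\to0$. Since $\phi_w=\phi_{-w}$, we may assume $v_1,v_1'>0$. We may also assume that $v_1\to u\ge0$ and that $\omega$ converges, with limiting values $\rho_1>0$ and $\rho_2\ne0$. Along the sequence,

$$E_{ij}=o(|v_1v_2|^3)\quad(ij\in\mathcal I),\qquad|E_{11}|\ge\kappa.\tag{11}$$

*Step 2: the limit reverses the weak effect.* In this step, $b,b',\rho_1,\rho_2$ denote their limits.

If $u=0$, the limiting equations $E_{20}=E_{02}=E_{12}=0$ give

$$\operatorname{sech}^2b=\rho_1^2\operatorname{sech}^2b',\qquad\rho_2^2=\rho_1^2,\qquad\tanh b=\rho_1\tanh b'.$$

Adding the square of the third equation to the first gives $\rho_1=1$. Therefore $b=b'$ and $|\rho_2|=1$.

If $u>0$, the relation $B'/B\to1$ gives

$$|\rho_2|\cosh(b+ux)=\cosh(b'+\rho_1ux),\qquad x\in\mathcal X.$$

By Descartes' rule [16], a nonzero exponential sum has at most as many real zeros as there are sign changes in its coefficients, ordered by exponent. If $\rho_1\ne1$, the difference of the two sides has two sign changes and three zeros, which is impossible. So $\rho_1=1$. The difference then has at most two terms and must vanish identically. Again $b=b'$ and $|\rho_2|=1$.

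In either case, $\rho_2=-1$ would give $E_{11}\to0$, contrary to (11). Hence $\rho_2=1$, and $E_{21}\to0$ gives $G_{21}(b,u,0)=0$.

*Step 3: contradiction.* If $u=0$, the last equation forces $b=0$. Then Lemma 4 contradicts (11).

If $u>0$, it says that $(b,u)$ is critical. Since $\mathrm{dist}=o(|v_2|^5)$ and $B\asymp v_2^2$, both $L$ and $C_{20}-C_{20}'$ are $o(|v_2|^3)$. This contradicts Lemma 3, because $q\tau^2e_1\ne0$. ∎

### D. Proof of (d)

We first show that four points control the derivatives of the density.

**Lemma 5.** *Fix $\Lambda,d>0$. There are $C,\epsilon_0>0$ with the following property. Let $x_1,\dots,x_4\in[-\Lambda,\Lambda]$ be at least $d$ apart. Let $g(x)=\sum_{k=1}^4a_ke^{\lambda_kx}$, with complex $a_k$, $|\operatorname{Re}\lambda_k|\le\Lambda$ and $|\operatorname{Im}\lambda_k|\le\epsilon_0$. Then*

$$\sup_{x\in\mathbb C,\ |x|\le1}|g(x)|\le C\max_i|g(x_i)|.$$

*Proof.* The function $g$ solves $\prod_k(\frac{d}{dx}-\lambda_k)g=0$. Consider the linear map from the four initial values of a solution at $0$ to its values at the $x_i$. This map depends continuously on the exponents and the nodes, including when exponents coincide.

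For real exponents it is invertible, because Rolle's theorem allows a nonzero real solution at most three real zeros. By compactness, its inverse is uniformly bounded when the imaginary parts are small enough. The initial values in turn bound the solution on the unit disc. ∎

Condition down to a set $I$ with $|I|\le4$, and call the conditional densities $p,p'$. Fix four subsets of $\mathcal Y$ with positive $\mathcal U$-measure and positive mutual distances. Independently for each coordinate, draw one uniform point from each subset.

Every point of the resulting product grid has bounded density relative to $\mathcal U^{\otimes I}$. The expected sum of $|p-p'|$ over the grid is therefore $O(\delta)$. Fix a grid for which the sum is $O(\delta)$.

The formulas for $p,p'$ define entire functions. Since the interaction matrices have zero diagonal, $p-p'$ is a sum of four exponentials in each coordinate separately. Apply Lemma 5 one coordinate at a time, keeping the complex coordinates in a disc small enough that the exponents satisfy its hypothesis. This gives $|p-p'|\lesssim\delta$ on a fixed polydisc about $0$.

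On a smaller polydisc, both functions have real part bounded below. By Cauchy's estimates, the derivatives of $\log p$ and $\log p'$ at $0$, up to order four, differ by $O(\delta)$. Put $K_{i_1\cdots i_\ell}=\phi^{(\ell)}(b)v_{i_1}\cdots v_{i_\ell}$. By (1), the following quantities agree between the two models up to $O(\delta)$:

$$K_{ii},\qquad2\Theta_{ij}+K_{ij}\ \ (i\ne j),\qquad K_{ijk},\qquad K_{ijkl}.\tag{12}$$

Indices may repeat in the last two. It remains to bound $K_{ij}-K'_{ij}$. With $T=\tanh b$ and $h=1-T^2$, we have $\phi'''(b)=-2Th$ and $\phi^{(4)}(b)=(6T^2-2)h$.

*Without separation.* Take $I=\{i,j\}$. Since $K_{ij}^2=K_{ii}K_{jj}$, (12) gives $\big||K_{ij}|-|K'_{ij}|\big|\lesssim\sqrt\delta$. It suffices to show that the signs agree when $K_{ij}^2>C\delta$, for a large $C$.

Assume $|v_i|\ge|v_j|$. For at least one $\ell\in\{3,4\}$, we have $|\phi^{(\ell)}(b)|\ge h/2$. The two numbers

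$$\phi^{(\ell)}(b)v_i^\ell,\qquad\phi^{(\ell)}(b)v_i^{\ell-1}v_j$$

then have modulus at least $c\,hv_i^2v_j^2\ge cK_{ij}^2$. By (12), each has the same nonzero sign in both models. In either model, their product has the sign of that model's $K_{ij}$. The signs therefore agree, and $|K_{ij}-K'_{ij}|\lesssim\sqrt\delta$.

*With separation.* Take $I=\{i,j,k,k'\}$, where $|v_k|$ and $|v'_{k'}|$ are at least $\Delta/(2\sqrt t)$. By symmetry assume $h\ge h'$. With $a=Tv_k$, the following identities hold in each model:

$$K_{kkk}=-2aK_{kk},\qquad v_k^2=K_{kk}+a^2,\qquad2v_k^2K_{ij}=-K_{ijkk}-3aK_{ijk}.$$

The first two, together with (12), give

$$|a-a'|+|v_k^2-v_k'^2|\lesssim\frac{\delta}{hv_k^2}.$$

Also $|K'_{ij}|+|K'_{ijk}|\lesssim h'\le h$. Subtracting the third identity across the models now gives

$$|K_{ij}-K'_{ij}|\lesssim\delta/v_k^4\lesssim t^2\Delta^{-4}\delta.$$

This completes the proof of Theorem 1. ∎

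## VI. Proof of Theorem 2

*Lower bounds.* Take a pair satisfying (5) with $\eta\le c/\sqrt n$. Then $\chi^2(P_\xi\|P_{\xi'})\le(e^{2\eta}-1)^2$. For small $c$, tensorization gives $\mathrm{TV}(P_\xi^{\otimes n},P_{\xi'}^{\otimes n})\le1/2$.

Under each hypothesis, draw the labels independently with that hypothesis's mixing weight. The observations then have exactly these product laws. The supremum over labels is at least the average over labels, so Le Cam's two-point inequality gives

$$R_n(\Delta)\ge\tfrac12\|\Theta-\Theta'\|_{\mathrm F}\bigl(1-\mathrm{TV}(P_\xi^{\otimes n},P_{\xi'}^{\otimes n})\bigr)\gtrsim|\theta|.$$

We apply this to four pairs.

1. In type I, the pair from Theorem 1(a) has $\eta=0$ and a fixed $\theta>0$.
2. In type II, use the pair from Theorem 1(b) with $\epsilon=cn^{-1/10}$.
3. For $\Delta=0$, take $w=(0,\epsilon,\epsilon)$ and $w'=(0,\epsilon,-\epsilon)$. Then $\phi_w-\phi_{w'}=2\epsilon^2xy+O(\epsilon^4)$ on any bounded alphabet. Choose $\epsilon=cn^{-1/8}$.
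4. For $\Delta>0$, take $w=w'=(0,u,0)$, $\theta=cn^{-1/2}$ and $r=-\theta xy$ in (4).

*Upper bounds.* For any fixed label sequence, $\mathbb E\widehat P=P_{\xi^\star}$. Put $Z=\max_{S\in\mathcal A}|\widehat P(S)-P_{\xi^\star}(S)|$, and choose $\xi_0\in\mathcal N$ within $1/n$ of $\xi^\star$. The total variation distance between two net points is attained on a set in $\mathcal A$. By (2) and the triangle inequality,

$$\mathrm{TV}(P_{\widehat\xi},P_{\xi^\star})\le2\max_{S\in\mathcal A}|P_{\xi_0}(S)-\widehat P(S)|+\frac1n\le2Z+\frac3n.$$

Hoeffding's lemma gives $\mathbb EZ\le\sqrt{\log(2|\mathcal A|)/(2n)}$. Since $|\mathcal A|\le|\mathcal N|^2$, this proves (3).

For fixed $t$, the logarithm can be removed. If $\mathcal Y$ is finite, then $|\mathcal A|\le2^{|\mathcal Y|^t}$.

In general, each set in $\mathcal A$ is the positivity set of a linear combination of four exponentials of quadratics. These sets form a definable family in the real exponential field. That structure is o-minimal [17], and definable families in o-minimal structures have finite VC dimension [18]. Call this dimension $D_t$. Symmetrization and the chaining bound for VC classes [19, Chs. 3–4] give $\mathbb EZ\lesssim\sqrt{D_t/n}$. Both steps require only that the observations be independent.

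Thus $\mathbb E\,\mathrm{TV}(P_{\widehat\xi},P_{\xi^\star})=O(n^{-1/2})$ for fixed $t$. Theorem 1(d) and Jensen's inequality give the type III rates. The type I upper bound follows from boundedness of the parameters.

In type II, suppose $P_\xi$ determines $\Theta$ on $\Xi_\Delta$. By compactness, $\delta$ is bounded away from zero on the pairs with $\|\Theta-\Theta'\|_{\max}\ge2\beta_0$. Theorem 1(c) then gives $\|\Theta-\Theta'\|_{\max}=O(\delta^{1/5})$ for all pairs, and Jensen's inequality gives the rate $n^{-1/10}$. If $P_\xi$ does not determine $\Theta$, the two-point argument gives a constant lower bound. ∎

*Proof of Corollary 1.* Consider one member $\xi$ of a hard pair. Draw $M$ label sequences independently, each with i.i.d. entries of weight $\pi$. Let $Q$ be the average of the $M$ corresponding laws of the observations. Then $\mathbb EQ=P_\xi^{\otimes n}$. Computing the variance of an average gives

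$$\mathbb E\,\chi^2(Q\|P_\xi^{\otimes n})\le\frac1M\left(\int\frac{\pi f_{\Theta,\gamma_+}^2+(1-\pi)f_{\Theta,\gamma_-}^2}{p_\xi}\,d\mathcal U^{\otimes t}\right)^n\le\frac{e^{Cn\|v\|_2^2}}M.$$

For the last inequality, $v$ is supported on two coordinates, so $f_{\Theta,\gamma_\pm}/p_\xi=1+O(\|v\|_2)$. Each of these ratios has mean one under $P_\xi$.

Taking $M=\lceil100e^{Cn\|v\|_2^2}\rceil$ yields a choice of sequences with $\mathrm{TV}(Q,P_\xi^{\otimes n})\le1/20$. Do the same for $\xi'$, and let $\mathbb S_n$ be the union of the two collections. The two averaged laws are within $3/5$ in total variation, so the two-point bound holds for $\mathbb S_n$. Moreover,

$$\log|\mathbb S_n|\lesssim1+n(\|v\|_2^2+\|v'\|_2^2).$$

For $\Delta>0$, choose $u\in(\Delta/2,\min\{\Delta,\alpha\})$ in the pairs above. Then $\|v\|_2,\|v'\|_2\le2\Delta$ for large $n$, which gives the first claim.

For $\Delta=0$ in type III, the third pair has $n\epsilon^2=O(n^{3/4})$.

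For $\Delta=0$ in type II, use Lemma 4 with $v=(\epsilon,\epsilon)$ and $\omega=\omega(v)$. Then $\mathrm{dist}=\epsilon^4|E_{22}|=O(\epsilon^{10})$, while $E_{11}\to2$ gives $\theta\sim2\epsilon^2$. Taking $\epsilon=cn^{-1/20}$ gives risk at least $cn^{-1/10}$ with $\log|\mathbb S_n|=O(n^{9/10})$. ∎
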